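# Sharp Mean-Field Limits for δ-CBO, Consensus Freezing and Consensus Hopping

Claude

*Autonomous unpublished manuscript*

## Abstract

We study three variants of consensus-based optimization (CBO) with additive noise: **δ-CBO**, **consensus freezing** (CF) and **consensus hopping** (CH). For locally Lipschitz objectives, Haug proved propagation of chaos on bounded time intervals at a rate that is at best $N^{-1/2}$, and reaches this rate in $L^p$ under initial moments of order $p^2+p$. We show that any $k$ of the $N$ particles can be coupled to independent mean-field particles with an $L^p$ error of order $\sqrt k/N$, and that the relative entropy of their trajectories is of order at most $k^2/N^2$. The objective need only be Borel measurable with quadratic growth, and one initial moment of any positive order suffices. Suppose in addition that the mean-field dynamics converges to a linearly stable equilibrium, as it does for continuous objectives with a unique minimizer and large inverse temperature. Then we prove matching lower bounds. The total variation distance between $k$ trajectories on $[0,T]$ and their mean-field limit has the exact order $\min\{1,k\sqrt T/N\}$, for all $k\le N$ and all large $N$ and $T$. The proofs use the equation of nonlinear filtering.

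# 1 Introduction

Consensus-based optimization [16] looks for a minimizer of $f:\mathbb R^d\to\mathbb R$ with a swarm of $N$ noisy particles. The particles are attracted by the consensus point
$$X^\alpha(\rho)=\frac{\int x\,\omega\,d\rho}{\int\omega\,d\rho},\qquad \omega=e^{-\alpha f},\quad\alpha>0,$$
of their empirical measure $\rho^N_t$. We consider the δ-CBO and freezing schemes of [6] and the hopping scheme of [17]:
$$dX^i_t=-\big(X^i_t-X^\alpha(\rho^N_t)\big)dt+\sqrt2\,\sigma\,dB^i_t,\tag{δ-CBO}$$
$$dX^i_t=-\big(X^i_t-X^\alpha(\rho^N_{jh})\big)dt+\sqrt2\,\sigma\,dB^i_t,\qquad t\in[jh,(j+1)h),\tag{CF}$$
$$X^i_{j+1}=X^\alpha(\rho^N_j)+\sigma\,(B^i_{j+1}-B^i_j).\tag{CH}$$
The $X^i_0$ are independent with law $\bar\rho_0$, and the $B^i$ are independent Brownian motions, independent of the initial data. We have rescaled time, so that $\sigma^2=\delta^2/(2\lambda)$ and $h=s\lambda\Delta t$ in the notation of [11]. The mean-field particle $\bar X^i$ has the same initial value and noise as $X^i$, but uses its own law $\bar\rho_t$ in place of $\rho^N_t$.

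Haug [11, Theorems 4.3–4.5] treats locally Lipschitz objectives of quadratic growth and initial laws with $q\ge2p$ moments. He proves for all three schemes that
$$\Big\|\sup_{t\le T}|X^i_t-\bar X^i_t|\Big\|_p\le C_T\,N^{-\min\{\frac12,\frac{q-p}{2p^2}\}},\tag{1.1}$$
where $C_T$ grows exponentially in $T$. This leaves a basic question: *how far are $k$ of the particles from being independent mean-field particles, and for how long do they stay close?*

Let $P^{N,k}_T$ be the law of the first $k$ trajectories on $[0,T]$, and let $\bar P_T$ be the law of one mean-field trajectory. Theorem 4.2 constructs independent mean-field particles $\tilde X^1,\dots,\tilde X^k$ with
$$\Big\|\sup_{t\le T}|X^i_t-\tilde X^i_t|\Big\|_p\le C_T\frac{\sqrt k}{N},\qquad H\big(P^{N,k}_T\,\big|\,\bar P_T^{\otimes k}\big)\le C_T\frac{k^2}{N^2}.\tag{1.2}$$
This holds for every $\alpha$, every Borel objective of quadratic growth and every $q>0$, as soon as $N\ge p/q$. For $k=N$ we have $\tilde X^i=\bar X^i$, so the loss of rate in (1.1) disappears. For fixed $k$ the rate improves from $N^{-1/2}$ to $N^{-1}$.

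Theorem 4.4 assumes that $\bar\rho_t$ converges to a linearly stable equilibrium. On time windows of fixed length, the constant in the coupling estimate is then uniform up to any polynomial time $N^A$, and no coupling has a better rate. Moreover, for all $T\ge T_0$, $N\ge N_0$ and $k\le N$,
$$c\min\Big\{1,\frac{k\sqrt T}{N}\Big\}\le d_{\rm TV}\big(P^{N,k}_T,\bar P_T^{\otimes k}\big)\le C\min\Big\{1,\frac{k\sqrt T}{N}\Big\}.\tag{1.3}$$
So the total variation distance tends to zero if and only if $k^2T/N^2\to0$.

The idea is as follows. The consensus error $X^\alpha(\rho^N_t)-X^\alpha(\bar\rho_t)$ has size $N^{-1/2}$, but an observer who sees only $k$ particles can detect little of it. The filtering equation shows that its conditional expectation given these particles has size $\sqrt k/N$. The rest can be absorbed into the driving Brownian motions without changing their law.

Chapter 2 puts the three schemes into one form and collects tools. Chapter 3 proves the rate $N^{-1/2}$ and a first-order expansion of the consensus error. Chapter 4 contains the main theorems. Two auxiliary proofs are deferred to Appendix A.

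## 1.1 Related Work

The mean-field analysis of classical CBO goes back to [4, 16]. The rate $N^{-1/2}$ was obtained on a high-probability event in [7] and without conditioning in [10]. Haug [11] adapted both arguments to the present schemes, and his work is the closest to ours. Time-uniform estimates at rate $N^{-1/2}$ are known for rescaled CBO [12] and for classical CBO with small noise [9]. A time-uniform weak error of order $N^{-1}$ is proved in [2] for a cut-off version of classical CBO, with a smooth objective and smooth translation-invariant test functionals.

For additive noise, convergence of the mean-field dynamics at large $\alpha$ is proved in [6]. The long-time behavior of a related scheme is studied in [3]. Fiedler and Borghi [5] give high-probability optimization guarantees for CH with measurable objectives, with a sample size proportional to the number of steps.

The entropy rate $k^2/N^2$ was discovered by Lacker [13] for pairwise interactions, using the BBGKY hierarchy. It was made uniform in time for small interactions in [14]. Arnese and Lacker [1] extended it to drifts that are nonlinear in the measure, assuming six bounded derivatives and a sub-Gaussian initial law. Their time-uniform result also requires monotonicity and a small interaction. These theorems do not cover the consensus point, which is in general not globally Lipschitz even when $f$ is smooth.

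We use several ideas from this literature. That $X^i_t-\bar X^i_t$ does not depend on $i$ is pointed out in [11, Section 4.7]. Splitting according to a good event for the independent particles comes from [10]. Describing $k$ particles by a conditional drift, and computing the entropy from it, is the starting point of [13]. Separating a linear term from a remainder of order $N^{-1}$ appears in [1]. Our approach differs in that it estimates the conditional drift directly by the filtering equation of [8], with no hierarchy.

## Notation

- $|\cdot|$ is the Euclidean or operator norm, $\|\cdot\|_p$ is the norm of $L^p(\mathbb P)$, and $\langle\rho,\phi\rangle=\int\phi\,d\rho$.
- $H$ is the relative entropy, and $d_{\rm TV}(P,Q)=\sup_S|P(S)-Q(S)|$.
- $\gamma_v$ is the density of $\mathcal N(0,vI_d)$, and $\eta_\rho=\omega\rho/\langle\rho,\omega\rangle$.
- $(\mathcal F_t)$ is the usual filtration of all initial data and Brownian motions.
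- Constants $c,C>0$ may depend on $f,\alpha,\sigma,h,d,\bar\rho_0$, on exponents such as $p$ and $A$, and on a fixed horizon $T$. They never depend on $N$ or $k$.

# 2 Preliminaries

## 2.1 Tools from Probability Theory

For bounded Borel $\phi$ and $j=1,2$,
$$\sup|\nabla^j(\phi*\gamma_v)|\le Cv^{-j/2}\sup|\phi|.\tag{2.1}$$
For independent centered $\xi_1,\dots,\xi_n$ and $p\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\Big\|\sum_i\xi_i\Big\|_p\le C\sqrt n\,\max_i\|\xi_i\|_p.\tag{2.2}$$
We also use the Burkholder–Davis–Gundy (BDG) inequalities and the following classical facts, see [8] and [15, Chapters 7 and 8].

**Theorem 2.1.** *Let $B$ be a multidimensional Brownian motion for a filtration $(\mathcal F_t)$, and let $\zeta$ be an $\mathcal F_0$-measurable random vector. Let $b$ be progressively measurable with $\mathbb E\int_0^T|b_t|^2dt<\infty$. Put $O_t=B_t+\int_0^tb_sds$. Let $(\mathcal G_t)$ be the completed filtration generated by $\zeta$ and $O$, and write $\hat b_t=\mathbb E[b_t|\mathcal G_t]$, and similarly for other processes.*

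1. *The innovation $I_t=O_t-\int_0^t\hat b_sds$ is a $(\mathcal G_t)$-Brownian motion. In particular it is independent of $\zeta$.*
2. *On $[0,T]$, the law of $(\zeta,O)$ is absolutely continuous with respect to that of $(\zeta,B)$. The log-density, evaluated at $(\zeta,O)$, is $\int_0^T\hat b\cdot dI+\frac12\int_0^T|\hat b|^2dt$. Hence the relative entropy equals $\frac12\mathbb E\int_0^T|\hat b|^2dt$.*
3. *Let $G$ be a continuous martingale with $\langle G,B\rangle=0$ and $\sup_{t\le T}\mathbb E[G_t^4+|b_t|^4]<\infty$. Then*
$$\hat G_t=\mathbb E[G_0|\zeta]+\int_0^t\big(\widehat{(Gb)}_s-\hat G_s\hat b_s\big)\cdot dI_s .$$

## 2.2 A Common Form of the Three Schemes

Let $\mathbb T$ be the set of times at which the consensus point is updated, and let $\underline s=\max\{t\in\mathbb T:t\le s\}$. We put $h=1$ for δ-CBO and CH. For CH, positions are only evaluated at integer times, and horizons $T$ are integers. Define

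| | $\mathbb T$ | $a_t$ | $K(t,s)$ | $\beta$ | $\kappa$ |
|---|---|---|---|---|---|
| δ-CBO | $[0,\infty)$ | $e^{-t}$ | $e^{-(t-s)}$ | $\sqrt2\sigma$ | $1$ |
| CF | $h\mathbb N_0$ | $e^{-t}$ | $e^{-(t-s)}$ | $\sqrt2\sigma$ | $(1-e^{-h})/h$ |
| CH | $\mathbb N_0$ | $\mathbf 1_{t=0}$ | $\mathbf 1_{s\ge t-1}$ | $\sigma$ | $1$ |

Write $g_t=X^\alpha(\rho^N_t)$ and $\bar g_t=X^\alpha(\bar\rho_t)$. In all three cases $X^i_t=Y^i_t+m_t$ and $\bar X^i_t=Y^i_t+\bar m_t$, where
$$Y^i_t=a_tX^i_0+\beta\int_0^tK(t,s)\,dB^i_s,\qquad m_t=\int_0^tK(t,s)g_{\underline s}\,ds,\qquad \bar m_t=\int_0^tK(t,s)\bar g_{\underline s}\,ds .$$
The processes $Y^i$ are i.i.d. With the consensus error $D_t=g_t-\bar g_t$ we have
$$X^i_t=\bar X^i_t+F_t,\qquad F_t=\int_0^tK(t,s)D_{\underline s}\,ds .\tag{2.3}$$
For $t\in\mathbb T$,
$$m_t=\kappa\int_0^t(g_{\underline s}-m_{\underline s})\,ds,\tag{2.4}$$
and the same equation holds for the pairs $(\bar m,\bar g)$ and $(F,D)$. For CF and CH it reads $m_{t+h}=(1-\kappa h)m_t+\kappa h\,g_t$, with $\kappa h\in(0,1]$.

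Finally, let $v(t,s)=\beta^2\int_s^tK(t,r)^2dr$. Then
$$0\le K(t,s)\le e^{1-(t-s)},\qquad c\,((t-s)\wedge1)\le v(t,s)\le\sigma^2,\qquad \int_0^tK(t,s)\,v(t,s)^{-3/4}ds\le C.\tag{2.5}$$

## 2.3 Assumptions and Tools for the Consensus Point

We assume throughout:

**(G)** $f$ is Borel, and $b_-|x|^2-b_+\le f(x)\le b_+(1+|x|^2)$ for some $b_\pm>0$.

**(M)** $\int|x|^qd\bar\rho_0<\infty$ for some $q>0$.

Assumptions (A1)–(A3) of [11] imply (G). The next lemma is the usual Gibbs inequality, compare [4, Lemma 3.3].

**Lemma 2.2.** *For every probability measure $\rho$ and every Borel set $S$ with $\rho(S)>0$,*
$$\int f\,d\eta_\rho\le\sup_Sf+\frac1\alpha\log\frac1{\rho(S)},\qquad b_-|X^\alpha(\rho)|^2\le b_+\Big(2+\sup_{x\in S}|x|^2\Big)+\frac1\alpha\log\frac1{\rho(S)} .$$

*Proof.* We have $0\le H(\eta_\rho|\rho)=-\alpha\int f\,d\eta_\rho-\log\langle\rho,\omega\rangle$ and $\langle\rho,\omega\rangle\ge\rho(S)e^{-\alpha\sup_Sf}$. This gives the first bound. The second follows from (G) and Jensen's inequality. $\square$

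For $m\in\mathbb R^d$ define
$$Z_t(m)=\mathbb E\,\omega(Y^1_t+m),\qquad \mathcal T_t(m)=X^\alpha\big({\rm Law}(Y^1_t+m)\big),\qquad \mathcal T(m)=X^\alpha\big(\mathcal N(m,\sigma^2I_d)\big).$$
Differentiating the Gaussian density shows that $\nabla\mathcal T(m)=\sigma^{-2}{\rm Cov}(\eta_{\mathcal N(m,\sigma^2I_d)})$, which is positive definite. Since $\sup_t\mathbb E|Y^1_t|^q<\infty$, we can fix $r_0$ with $\mathbb P(|Y^1_t|\le r_0)\ge3/4$ for all $t$.

**Lemma 2.3.** *Let $R>0$. Uniformly in $t\in\mathbb T$:*

1. *$|\mathcal T_t(m)|\le C(1+|m|)$ for all $m$, and $Z_t(m)\ge c_R$ for $|m|\le R$.*
2. *For $t>0$ the map $\mathcal T_t$ is smooth, and $|\mathcal T_t(m')-\mathcal T_t(m)|\le C_R(t\wedge1)^{-1/2}|m'-m|$ for $|m|\le R$ and all $m'$.*

*Moreover, $\mathcal T_t\to\mathcal T$ and $\nabla\mathcal T_t\to\nabla\mathcal T$ locally uniformly as $t\to\infty$.*

*Proof.* Both claims in (1) follow by considering the ball of radius $r_0$ about $m$, using Lemma 2.2 and (G) respectively. The functions $\phi=\omega$ and $\phi=x\omega$ are bounded, and
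$$\mathbb E\phi(Y^1_t+m)=\mathbb E(\phi*\gamma_{v(t,0)})(a_tX^1_0+m).$$
By (2.1) and (1), this proves (2) for $|m'|\le R+1$. For larger $m'$ use the linear growth in (1). The last claim follows from the same formula by dominated convergence, since $a_t\to0$ and $v(t,0)\to\sigma^2$. $\square$

All systems are well posed. For CF and CH this is clear. For δ-CBO, the particle drift is Borel with linear growth, because $|g_t|\le\max_i|X^i_t|$. A unique strong solution therefore exists by Veretennikov's theorem [18] and localization. The mean-field equation is (2.4) with $\bar g_t=\mathcal T_t(\bar m_t)$, and it has a unique global solution by Lemma 2.3.

For long horizons we add a stability assumption.

**(S)** As $t\to\infty$, $\bar m_t$ converges to a fixed point $\mu_\infty$ of $\mathcal T$ with $|\nabla\mathcal T(\mu_\infty)|<1$.

The convergence in (S) is equivalent to $\bar\rho_t\to\mathcal N(\mu_\infty,\sigma^2I_d)$ weakly. Other fixed points are allowed. The next proposition adapts the contraction argument of [6, Theorem 3.5] to our assumptions, and is proved in Appendix A.1.

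**Proposition 2.4.** *Let $f$ be continuous with a unique global minimizer. There is $\alpha_0=\alpha_0(f,\sigma)$ such that (S) holds for all $\alpha\ge\alpha_0$ and all $\bar\rho_0$ satisfying (M).*

# 3 Propagation of Chaos under the Synchronous Coupling

In this chapter we show that $D_t$ has size $N^{-1/2}$ and identify its leading term. We work on $[0,T_N]$ in one of two regimes:

- **(R1)** $T_N=T$ is fixed.
- **(R2)** (S) holds, and $T_N=N^A$ for a fixed $A\ge1$.

In both regimes $\bar m_t$, $\bar g_t$ and $1/Z_t(\bar m_t)$ are bounded on $\mathbb T\cap[0,T_N]$, uniformly in $N$. We write $\Xi_t=\mathcal O(\varepsilon)$ if for every $p\ge2$ there are $C,N_0$ such that $\|\Xi_t\|_p\le C\varepsilon$ for all $N\ge N_0$ and all $t\in\mathbb T\cap[0,T_N]$. By Hölder's inequality, $\mathcal O(\varepsilon)\,\mathcal O(\varepsilon')=\mathcal O(\varepsilon\varepsilon')$.

## 3.1 Moment Bounds

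The consensus point is controlled by the bulk of the swarm, whatever the outliers do. This is why a small moment suffices.

**Lemma 3.1.**

1. *There is a process $\Lambda_t=\mathcal O(N^{-1})$ such that $|g_t|\le C(1+|m_t|+\Lambda_t)$.*
2. *In (R1) there is $R$ with $(|m_t|-R)_+=\mathcal O(N^{-1})$. Moreover, $\sup_{t\le T}\|g_t\|_p<\infty$ for each $N\ge p/q$.*
3. *For every $p\ge2$, all large $N$ and all $t\in\mathbb T$, we have $\|m_t\|_p\le C(1+t)N^{1+1/q}$.*

*Proof.* Let $E_t$ be the event that fewer than half of the $Y^i_t$ lie in the ball of radius $r_0$. By Hoeffding's inequality, $\mathbb P(E_t)\le e^{-N/8}$. Put
$$\Lambda_t=\big(1+\log N+\min_i|Y^i_t|\big)\mathbf 1_{E_t}.$$
Outside $E_t$, apply Lemma 2.2 to the ball of radius $r_0$ about $m_t$. On $E_t$, apply it to $S=\{X^j_t\}$, where $j$ minimizes $|Y^j_t|$. This gives the bound on $g_t$.

For $N\ge p/q$, independence and Jensen's inequality yield
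$$\mathbb E\min_i|Y^i_t|^p\le\big(\mathbb E|Y^1_t|^{p/N}\big)^N\le\big(\mathbb E|Y^1_t|^q\big)^{p/q}\le C.$$
So $\sup_t\|\Lambda_t\|_p<\infty$ for these $N$, and $\Lambda_t=\mathcal O(N^{-1})$ by the Cauchy–Schwarz inequality.

By (2.4) and Grönwall's lemma, $|m_t|\le C_T(1+\int_0^T\Lambda_{\underline s}ds)$ for $t\le T$, which proves (2). Part (3) is proved in Appendix A.2. $\square$

## 3.2 An Expansion of Empirical Averages

Since $\omega$ is only measurable, $\langle\rho^N_t,\omega\rangle$ cannot be expanded by Taylor's formula. We use the smoothing effect of the noise instead, through the martingale of the backward equation.

Fix $t\in\mathbb T$ and a Borel function $\phi$ with $|\phi(x)|\le Me^{-|x|}$. The function may depend on $t$, but $M$ may not. Vector-valued functions are treated componentwise. For $0\le s\le t$ put
$$P^i_s=\bar m_t+a_tX^i_0+\beta\int_0^sK(t,r)\,dB^i_r,\qquad z_s=\int_0^sK(t,r)D_{\underline r}\,dr,\qquad \phi_s=\phi*\gamma_{v(t,s)},$$
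with $\phi_t=\phi$. Then $P^i_t=\bar X^i_t$ and $z_t=F_t$. Moreover,
$$\Psi(z):=\mathbb E\phi(\bar X^1_t+z)=\mathbb E\phi_s(P^1_s+z)\qquad\text{for every }s.$$
Define
$$\xi^i=\phi_0(P^i_0)-\Psi(0)+M^i_t,\qquad M^i_s=\beta\int_0^sK(t,r)\nabla\phi_r(P^i_r+z_r)\,dB^i_r .\tag{3.1}$$

In the next lemma $D$ may be any progressively measurable process, with $F$, $X^i$ and $\rho^N$ defined from it by (2.3).

**Lemma 3.2.** *Suppose that $D_t=\mathcal O(\varepsilon_N)$ with $\varepsilon_N\le1$. Then*
$$\langle\rho^N_t,\phi\rangle=\Psi(F_t)+\frac1N\sum_{i=1}^N\xi^i+\mathcal O(\varepsilon_NN^{-1/2}).\tag{3.2}$$
*Moreover, for every $p\ge2$, all large $N$, all $t\in\mathbb T\cap[0,T_N]$, all $\mathcal J\subset\{1,\dots,N\}$ and all $r\ge0$,*
$$\Big\|\sum_{i\in\mathcal J}\mathbb E[\xi^i|\mathcal F_r]\Big\|_p\le C\sqrt{|\mathcal J|}\;e^{-c(t-r)_+}.\tag{3.3}$$

*Proof.* For $t=0$ both claims follow from the definitions and (2.2). Let $t>0$.

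**Step 1: Itô's formula.** Since $\partial_s\phi_s=-\frac12\beta^2K(t,s)^2\Delta\phi_s$, we have for $s<t$
$$\phi_s(P^i_s+z_s)=\phi_0(P^i_0)+M^i_s+\int_0^sK(t,r)\nabla\phi_r(P^i_r+z_r)D_{\underline r}\,dr .\tag{3.4}$$
By (2.1) and (2.5),
$$\sup_{s<t}|M^i_s|\le C+C\int_0^tK(t,r)\,v(t,r)^{-1/2}|D_{\underline r}|\,dr=\mathcal O(1).$$
The lower BDG inequality gives $\langle M^i\rangle_t=\mathcal O(1)$, so $M^i_t$ is well defined. This argument applies to every bounded Borel $\phi$.

For bounded continuous $\phi$, identity (3.4) extends to $s=t$ by continuity. The class of bounded Borel functions for which it holds at $s=t$ is closed under bounded pointwise limits. Indeed, all terms other than $M^i_t$ converge in $L^2$ by dominated convergence. The integrands of $M^i_t$ are therefore Cauchy in $L^2(dr\otimes\mathbb P)$, and they converge to their pointwise limit. Hence (3.4) holds at $s=t$ for all bounded Borel $\phi$.

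**Step 2: proof of (3.3).** The variables $\phi_0(P^i_0)-\Psi(0)$ are i.i.d., bounded and centered. For $t\ge1$, (2.1) gives
$$|\phi_0(P^i_0)-\phi_0(\bar m_t)|\le C\min\{1,e^{-t}|X^i_0|\}\le C\big(e^{-t}|X^i_0|\big)^{\min\{1,q/p\}}.$$
So their $L^p$ norm is at most $Ce^{-ct}$, and (2.2) applies.

The martingales $M^i$ are pairwise orthogonal. Thus BDG gives
$$\Big\|\sum_{i\in\mathcal J}M^i_{r\wedge t}\Big\|_p^2\le C\sum_{i\in\mathcal J}\|\langle M^i\rangle_{r\wedge t}\|_{p/2}.$$
Each term on the right is bounded by Step 1. For $r\le t-1$ it is at most $Ce^{-2(t-r)}$, by (2.1) and (2.5).

**Step 3: proof of (3.2).** Average (3.4) at $s=t$ over $i$, and subtract the chain rule
$$\Psi(F_t)=\Psi(0)+\int_0^tK(t,s)\nabla\Psi(z_s)D_{\underline s}\,ds .$$
The remainder in (3.2) is then
$$\int_0^tK(t,s)\,(\mathcal E_s*\nabla\gamma_{v(t,s)})(z_s)\,D_{\underline s}\,ds,\qquad \mathcal E_s(z)=\frac1N\sum_i\phi(P^i_s+z)-\mathbb E\phi(P^1_s+z).$$
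Let $n\ge\max\{2p,2d\}$ and let $n'$ be its conjugate exponent. By (2.2) and Fubini's theorem,
$$\mathbb E\int|\mathcal E_s(z)|^ndz\le CN^{-n/2}\,\mathbb E\int|\phi(P^1_s+z)|^ndz\le CN^{-n/2}.$$
Also $\|\nabla\gamma_v\|_{L^{n'}(\mathbb R^d)}=Cv^{-1/2-d/(2n)}\le Cv^{-3/4}$ for $v\le\sigma^2$. Hölder's inequality on $\mathbb R^d$ gives
$$\Big\|\sup_z|(\mathcal E_s*\nabla\gamma_{v(t,s)})(z)|\Big\|_{2p}\le CN^{-1/2}v(t,s)^{-3/4}.$$
Because the bound is uniform in $z$, the dependence of $z_s$ on the particles does no harm. By (2.5), the remainder has $L^p$ norm at most $CN^{-1/2}\sup_{s\le t}\|D_{\underline s}\|_{2p}$. $\square$

## 3.3 The Monte Carlo Rate

From now on $D$ is again the consensus error.

**Proposition 3.3.** *In both regimes, $D_t=\mathcal O(N^{-1/2})$ and $F_t=\mathcal O((t\wedge1)N^{-1/2})$.*

*Proof.* By (2.3) and (2.5), the second claim follows from the first. Let $e_t=g_t-\mathcal T_t(m_t)$, so that
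$$D_t=e_t+\mathcal T_t(\bar m_t+F_t)-\mathcal T_t(\bar m_t).\tag{3.5}$$

**Step 1: consistency up to a stopping time.** Let $\tau$ be a stopping time such that $(|m_t|-R)_+\mathbf 1_{t<\tau}=\mathcal O(N^{-1})$ for some $R$. We claim that
$$e_t\mathbf 1_{t<\tau}=\mathcal O(N^{-1/2}).\tag{3.6}$$
By Lemma 3.1(1), $g_t\mathbf 1_{t<\tau}$ and $D_t\mathbf 1_{t<\tau}$ are $\mathcal O(1)$. Apply Lemma 3.2 to the drift $D_t\mathbf 1_{t<\tau}$. On $\{t<\tau\}$, the system it defines agrees with the original one at time $t$. So for $\phi=\omega$ and $\phi=x\omega$, the quantity $\epsilon_t(\phi)=\langle\rho^N_t,\phi\rangle-\Psi(F_t)$ satisfies $\epsilon_t(\phi)\mathbf 1_{t<\tau}=\mathcal O(N^{-1/2})$.

A direct computation gives
$$Z_t(m_t)\,e_t=\epsilon_t(x\omega)-g_t\,\epsilon_t(\omega).$$
On $\{|m_t|\le R+1\}$ we divide by $Z_t(m_t)\ge c$. On the complement we use $|e_t|\le C(1+|g_t|+|m_t|)(|m_t|-R)_+$. This proves (3.6).

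**Step 2: regime (R1).** By Lemma 3.1(2), we may take $\tau=\infty$ in (3.6). Insert (3.5) into (2.4) and use Lemma 2.3(2), noting that $F_0=0$. The weight $(s\wedge1)^{-1/2}$ is locally integrable, so Grönwall's lemma gives
$$|F_t|\le C\int_0^t|e_{\underline s}|\,ds=\mathcal O\big((t\wedge1)N^{-1/2}\big).$$
Now (3.5) and Lemma 2.3(2) give $D_t=\mathcal O(N^{-1/2})$.

**Step 3: regime (R2).** By (S) and Lemma 2.3, there are $r>0$, $\varrho<1$ and $t_1\in\mathbb T$ with $t_1\ge1$ such that
$$|\nabla\mathcal T_t(\bar m_t+z)|\le\varrho\qquad\text{for }t\ge t_1,\ |z|\le r.\tag{3.7}$$
Times $t\le t_1$ are covered by Step 2. Let $\tau$ be the first $t\in\mathbb T$ with $t\ge t_1$ and $|F_t|\ge r$. By Lemma 3.1(2) on $[0,t_1]$ and the definition of $\tau$, Step 1 applies.

For $t_1\le t<\tau$, (3.5) and (3.7) give $|D_t|\le\varrho|F_t|+|e_t|$. By (2.4), for $t\in\mathbb T\cap[t_1,\tau]$,
$$|F_t|\le\Gamma_t:=Ce^{-c(t-t_1)}|F_{t_1}|+C\int_{t_1}^te^{-c(t-s)}|e_{\underline s}|\mathbf 1_{\underline s<\tau}\,ds .$$
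By Step 2 and (3.6), $\|\Gamma_t\|_p\le CN^{-1/2}$ on $[t_1,T_N]$. Hence $D_t\mathbf 1_{t<\tau}=\mathcal O(N^{-1/2})$.

Since $e^{ct}\Gamma_t$ is nondecreasing, the supremum of $\Gamma$ over an interval of length at most one obeys the same $L^p$ bound. Markov's inequality and a union bound give
$$\mathbb P(\tau\le T_N)\le C_pN^{A-p/2}\qquad\text{for every }p\text{ and all large }N.$$
By Lemma 3.1(1) and (3), $D_t=\mathcal O(N^{A+1+1/q})$. The Cauchy–Schwarz inequality now yields $D_t\mathbf 1_{\tau\le t}=\mathcal O(N^{-1})$. $\square$

## 3.4 Linearization of the Consensus Error

Put
$$\psi_t(x)=\frac{(x-\bar g_t)\,\omega(x)}{Z_t(\bar m_t)},\qquad J_t=\nabla\mathcal T_t(\bar m_t)\ \ (t>0),\qquad J_0=0.$$
Let $\xi^i_t$ be the variable (3.1) for $\phi=\psi_t$, and let $\bar\xi_t=\frac1N\sum_i\xi^i_t$. For this choice of $\phi$ we have $\Psi(0)=0$, and $\nabla\Psi(0)=J_t$ when $t>0$.

**Lemma 3.4.** *In both regimes,*
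$$D_t=J_tF_t+\bar\xi_t+\mathcal O(N^{-1}).\tag{3.8}$$
*Moreover, there are deterministic matrices with $|Q(t,s)|\le C(t\wedge1)^{-1/2}e^{-c(t-s)}$ such that*
$$D_t=\bar\xi_t+\int_0^tQ(t,s)\,\bar\xi_{\underline s}\,ds+\mathcal O(N^{-1}).\tag{3.9}$$

*Proof.* By the definition of the consensus point,
$$D_t=\langle\rho^N_t,\psi_t\rangle+\Big(1-\frac{\langle\rho^N_t,\omega\rangle}{Z_t(\bar m_t)}\Big)D_t .$$
By Lemma 3.2, (2.1) and Proposition 3.3, the bracket is $\mathcal O(N^{-1/2})$. So the last term is $\mathcal O(N^{-1})$.

Next, Lemma 3.2 with $\varepsilon_N=N^{-1/2}$ gives $\langle\rho^N_t,\psi_t\rangle=\Psi(F_t)+\bar\xi_t+\mathcal O(N^{-1})$. For $t>0$, (2.1) gives
$$|\Psi(F_t)-J_tF_t|\le C|F_t|^2/(t\wedge1)=\mathcal O(N^{-1}).$$
For $t=0$ the left side vanishes. This proves (3.8).

Insert $D=JF+(D-JF)$ into (2.4). Variation of constants gives
$$F_t=\kappa\int_0^tU(t,s)\,(D-JF)_{\underline s}\,ds .$$
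For δ-CBO, $U$ is the propagator of $\dot x=(J_t-I_d)x$. For CF and CH, it is the ordered product of the matrices $(1-\kappa h)I_d+\kappa hJ_r$ over $r\in\mathbb T$ with $\underline s<r<t$. In each case
$$|U(t,s)|\le C\exp\Big(\kappa\int_s^t(|J_{\underline r}|-1)\,dr\Big)\le Ce^{-c(t-s)} .$$
Here we used $|J_r|\le C(r\wedge1)^{-1/2}$, together with (3.7) in regime (R2). Take $Q(t,s)=\kappa J_tU(t,s)$. Since $\int_0^t|Q(t,s)|ds\le C$, (3.9) follows from (3.8). $\square$

# 4 Sharp Propagation of Chaos

We now replace the synchronous coupling by one adapted to $k$ particles. We first bound the conditional consensus error. We then prove the upper bounds on fixed horizons, and finally the two-sided bounds on long horizons.

## 4.1 The Innovation Coupling

Fix $1\le k\le N$. For $i\le k$ define
$$O^i_t=B^i_t+\frac1\beta\int_0^tD_{\underline s}\,ds,\qquad\text{so that}\qquad X^i_t=\bar m_t+a_tX^i_0+\beta\int_0^tK(t,s)\,dO^i_s .$$
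Let $(\mathcal G_t)$ be generated by $(X^i_0,O^i)_{i\le k}$, and put $\hat D_t=\mathbb E[D_{\underline t}|\mathcal G_t]$. By Theorem 2.1(1), the processes
$$I^i_t=O^i_t-\frac1\beta\int_0^t\hat D_s\,ds,\qquad i\le k,$$
are independent Brownian motions, independent of $X^1_0,\dots,X^k_0$. Therefore
$$\tilde X^i_t=\bar m_t+a_tX^i_0+\beta\int_0^tK(t,s)\,dI^i_s,\qquad i\le k,$$
are independent mean-field particles, and
$$X^i_t-\tilde X^i_t=\int_0^tK(t,s)\hat D_s\,ds .\tag{4.1}$$
For $k=N$ the process $D$ is adapted to $(\mathcal G_t)$. In that case $I^i=B^i$ and $\tilde X^i=\bar X^i$.

Entropy and total variation can be computed from $(X^i_0,O^i)_{i\le k}$. For δ-CBO and CF, this pair and the trajectories determine each other. For CH, the trajectories determine $O^i$ at integer times. The remaining information consists of Brownian bridges that are independent of the trajectories, under both the particle law and the mean-field law. Hence Theorem 2.1(2) gives
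$$H\big(P^{N,k}_T\,\big|\,\bar P_T^{\otimes k}\big)=\frac{k}{2\beta^2}\int_0^T\mathbb E|\hat D_t|^2dt .\tag{4.2}$$

The following lemma is the key estimate.

**Lemma 4.1.** *In both regimes, for every $p\ge2$ there are $C,N_0$ such that for $N\ge N_0$, $k\le N$ and $t\in[0,T_N]$,*
$$\|\hat D_t\|_p\le C\sqrt k/N .$$

*Proof.* We claim that for $s\in\mathbb T$ with $s\le t$,
$$\big\|\mathbb E[\bar\xi_s|\mathcal G_t]\big\|_p\le C\sqrt{k(1+t-s)}\,/N .\tag{4.3}$$
The lemma then follows from (3.9) at time $\underline t$. Indeed, the exponential decay of $Q$ absorbs the factor $\sqrt{1+t-s}$, and the remainder $\mathcal O(N^{-1})$ is of the required order.

By (3.3), the observed particles contribute $\|\sum_{i\le k}\xi^i_s\|_p\le C\sqrt k$. For the unobserved ones, consider the martingale
$$G_r=\sum_{i>k}\mathbb E[\xi^i_s|\mathcal F_r].$$
By (3.1), it consists of an initial value and of stochastic integrals with respect to $B^{k+1},\dots,B^N$. So it is orthogonal to $B^1,\dots,B^k$. Its initial value is a centered function of $X^{k+1}_0,\dots,X^N_0$, so $\mathbb E[G_0|X^1_0,\dots,X^k_0]=0$. Theorem 2.1(3) therefore gives
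$$\mathbb E\Big[\sum_{i>k}\xi^i_s\,\Big|\,\mathcal G_t\Big]=\frac1\beta\sum_{i\le k}\int_0^t\mathbb E\big[G_r(D_{\underline r}-\hat D_r)^\top\big|\,\mathcal G_r\big]\,dI^i_r .$$
By (3.3) and Proposition 3.3, the integrand has $L^p$ norm at most
$$2\|G_r\|_{2p}\|D_{\underline r}\|_{2p}\le C\sqrt N\,e^{-c(s-r)_+}\,N^{-1/2}=Ce^{-c(s-r)_+}.$$
By BDG and Minkowski's inequality, the $L^p$ norm of the sum is at most
$$C\Big(k\int_0^te^{-2c(s-r)_+}dr\Big)^{1/2}\le C\sqrt{k(1+t-s)} .$$
Dividing by $N$ proves (4.3). $\square$

## 4.2 Fixed Time Horizons

**Theorem 4.2.** *Assume (G) and (M), and consider δ-CBO, CF or CH with any $\alpha,\sigma,h>0$. Let $T>0$ and $p\ge2$. There is $C$ such that for all $N\ge p/q$ and $1\le k\le N$, the independent mean-field particles $\tilde X^1,\dots,\tilde X^k$ satisfy*
$$\max_{i\le k}\Big\|\sup_{t\le T}|X^i_t-\tilde X^i_t|\Big\|_p\le C\frac{\sqrt k}{N},\qquad\text{and}\qquad H\big(P^{N,k}_T\,\big|\,\bar P_T^{\otimes k}\big)\le C\frac{k^2}{N^2}.$$
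*In particular, the synchronous coupling satisfies $\|\sup_{t\le T}|X^i_t-\bar X^i_t|\|_p\le CN^{-1/2}$.*

*Proof.* Lemma 4.1 in regime (R1) bounds $\|\hat D_t\|_p$ by $C\sqrt k/N$ for $N\ge N_0$. For the finitely many $N$ with $p/q\le N<N_0$, Lemma 3.1(2) gives the same bound after enlarging $C$. Now use (4.1) and (4.2). The last statement is the case $k=N$. $\square$

*Remark.* The condition $N\ge p/q$ cannot be removed from the last statement. Let $N<p/q$ and $d=1$, and take $\mathbb P(X^1_0>x)=x^{-p/N}$ for $x\ge1$. Then (M) holds, but $\min_iX^i_0\notin L^p$. Since $g_t-m_t\ge\min_iY^i_t$, equation (2.4) shows that $F_h\notin L^p$.

## 4.3 Long Time Horizons and Lower Bounds

All lower bounds come from one effect. Each particle pulls the consensus point along with its own noise. This raises the second moment of the normalized sum of $k$ observed increments by an amount of order $k/N$. For $\ell>0$ write
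$$\Delta_u=\frac1{\sqrt k}\sum_{i\le k}(O^i_{u+\ell}-O^i_u).$$
Under the mean-field law, the corresponding variable has distribution $\mathcal N(0,\ell I_d)$.

**Lemma 4.3.** *In regime (R2) there are $\ell\in\mathbb T\cap(0,2h]$ and $t_2,c,N_0>0$ such that*
$$\|\Delta_u\|_2\ge\sqrt{d\ell}+c\,k/N$$
*for all $N\ge N_0$, all $k\le N$ and all $u\in\mathbb T$ with $t_2\le u\le T_N-\ell$.*

*Proof.* For $t\ge u$ in $\mathbb T$ put
$$W_t=\sum_{i=1}^N(B^i_t-B^i_u),\qquad \chi(t)=\mathbb E[W_t\cdot D_t].$$
By exchangeability, $\mathbb E[(B^i_{u+\ell}-B^i_u)\cdot D_t]=\chi(t)/N$ for every $i$ and $t\le u+\ell$. Expanding the square and dropping a nonnegative term gives
$$\|\Delta_u\|_2^2\ge d\ell+\frac{2k}{\beta N}\int_u^{u+\ell}\chi(\underline t)\,dt .$$
Since $k\le N$, it suffices to bound the integral from below by a positive constant.

We have $\|W_t\|_2=\sqrt{dN(t-u)}$. So by (3.8), for $t\le u+2h$,
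$$\chi(t)=\mathbb E[W_t\cdot J_tF_t]+\mathbb E[W_t\cdot\bar\xi_t]+O(N^{-1/2}).$$
By (3.1) with $\phi=\psi_t$ and the Itô isometry,
$$\mathbb E[W_t\cdot\bar\xi_t]=\beta\int_u^tK(t,r)\,{\rm tr}\,\mathbb E\nabla\phi_r(P^1_r+z_r)\,dr .$$
Here $\mathbb E\nabla\phi_r(P^1_r)=J_t$ and $\|z_r\|_2\le CN^{-1/2}$. Interpolating between the two bounds in (2.1) gives
$$|\nabla\phi_r(x+z)-\nabla\phi_r(x)|\le C\,v(t,r)^{-3/4}|z|^{1/2}.$$
With (2.5) we obtain, uniformly in $u$ and $t$,
$$\chi(t)=\mathbb E[W_t\cdot J_tF_t]+\beta\,{\rm tr}J_t\int_u^tK(t,r)\,dr+O(N^{-1/4}).\tag{4.4}$$
By (S) and Lemma 2.3, $J_t$ converges to the positive definite matrix $\nabla\mathcal T(\mu_\infty)$. Choose $t_2\ge1$ such that ${\rm tr}J_t\ge c_0>0$ for $t\ge t_2$.

**CF and CH.** Take $\ell=2h$. Then $\chi(u)=0$, and $F_{u+h}$ is $\mathcal F_u$-measurable. So the first term in (4.4) vanishes at $t=u+h$. The integral of $\chi$ equals $h\chi(u+h)\ge\beta c_0\kappa h^2-O(N^{-1/4})$.

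**δ-CBO.** The variable $F_u$ is independent of $W_t$, and $\|F_t-F_u\|_2\le C(t-u)N^{-1/2}$ by (2.4) and Proposition 3.3. So the first term in (4.4) is at most $C(t-u)^{3/2}$ in absolute value. For $\ell\le1$, the integral of $\chi$ is at least $\beta c_0\ell^2/4-C\ell^{5/2}-O(N^{-1/4})$. Fix $\ell$ small, and then take $N$ large. $\square$

**Theorem 4.4.** *Assume (G), (M) and (S), and consider δ-CBO, CF or CH. Let $p\ge2$ and $A\ge2$. There are $c,C,N_0,T_0>0$ such that the following holds for all $N\ge N_0$ and $1\le k\le N$.*

1. *For every $u\in\mathbb T$ with $u+2h\le N^A$,*
$$\max_{i\le k}\Big\|\sup_{u\le t\le u+2h}|X^i_t-\tilde X^i_t|\Big\|_p\le C\frac{\sqrt k}{N}.$$
*If also $u\ge T_0$, the left side is at least $c\sqrt k/N$ for every coupling of $X^1,\dots,X^k$ with $k$ independent mean-field particles.*
2. *For $t\le N^A$, we have $H\big({\rm Law}(X^1_t,\dots,X^k_t)\,\big|\,\bar\rho_t^{\otimes k}\big)\le Ck^2/N^2$.*
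3. *For $T_0\le T\le N^A$,*
$$c\,\frac{k^2T}{N^2}\le H\big(P^{N,k}_T\,\big|\,\bar P_T^{\otimes k}\big)\le C\,\frac{k^2T}{N^2}.$$
4. *For every $T\ge T_0$, with no upper restriction,*
$$c\min\Big\{1,\frac{k\sqrt T}N\Big\}\le d_{\rm TV}\big(P^{N,k}_T,\bar P_T^{\otimes k}\big)\le C\min\Big\{1,\frac{k\sqrt T}N\Big\}.$$

*Proof.* We work in regime (R2) and take $T_0=2(t_2+4h)$.

**(1)** By (4.1) and (2.5), the supremum is at most $C\int_0^{u+2h}e^{-(u-s)}|\hat D_s|\,ds$. Lemma 4.1 gives the upper bound.

For the lower bound, note that
$$\beta\,dO^i_t=dX^i_t+(X^i_t-\bar g_{\underline t})\,dt\quad\text{(δ-CBO, CF)},\qquad \beta(O^i_{j+1}-O^i_j)=X^i_{j+1}-\bar g_j\quad\text{(CH)}.$$
So $O^i_{u+\ell}-O^i_u$ is an affine function of the path of $X^i$ on $[u,u+\ell]$, with a fixed Lipschitz constant in the supremum norm. The same function sends a mean-field path to a variable with law $\mathcal N(0,\ell I_d)$. Hence, for any independent mean-field particles $\check X^1,\dots,\check X^k$,
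$$\|\Delta_u\|_2-\sqrt{d\ell}\le C\sqrt k\,\max_{i\le k}\Big\|\sup_{u\le t\le u+\ell}|X^i_t-\check X^i_t|\Big\|_2 .$$
Lemma 4.3 gives the claim.

**(2)** Times $t<1$ are covered by Theorem 4.2. For $t\ge1$, define a $(\mathcal G_s)$-adapted process by $b_s=0$ for $s<t-1$ and
$$b_s=\hat D_s+\frac{\int_0^{t-1}K(t,r)\hat D_r\,dr}{\int_{t-1}^tK(t,r)\,dr}\qquad\text{for }s\in[t-1,t].$$
Then $\|b_s\|_2\le C\sqrt k/N$ by Lemma 4.1. By (4.1),
$$X^i_t=\bar m_t+a_tX^i_0+\beta\int_0^tK(t,s)\,\big(dI^i_s+\beta^{-1}b_s\,ds\big).$$
Theorem 2.1(2), Jensen's inequality and the data processing inequality bound the entropy by $\frac{k}{2\beta^2}\int_{t-1}^t\mathbb E|b_s|^2ds\le Ck^2/N^2$.

**(3)** The upper bound follows from (4.2) and Lemma 4.1. For the lower bound, write
$$\Delta_u=\frac1{\sqrt k}\sum_{i\le k}(I^i_{u+\ell}-I^i_u)+\frac{\sqrt k}\beta\int_u^{u+\ell}\hat D_s\,ds .$$
The first term has $L^2$ norm $\sqrt{d\ell}$. By Lemma 4.3, the second has $L^2$ norm at least $ck/N$. So $\int_u^{u+\ell}\mathbb E|\hat D_s|^2ds\ge ck/N^2$. The interval $[t_2,T]$ contains at least $cT$ disjoint such windows. Summing over them and using (4.2) gives the claim.

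**(4)** First let $T_0\le T\le N^2$, and put $\varepsilon=k\sqrt T/N$. The upper bound follows from (3) and Pinsker's inequality.

By Theorem 2.1(2), the log-likelihood ratio equals $L+\frac12\langle L\rangle$, where
$$L=\frac1\beta\sum_{i\le k}\int_0^T\hat D_s\cdot dI^i_s,\qquad\langle L\rangle=\frac k{\beta^2}\int_0^T|\hat D_s|^2ds .$$
Therefore
$$d_{\rm TV}\big(P^{N,k}_T,\bar P_T^{\otimes k}\big)=\mathbb E\big(1-e^{-L-\langle L\rangle/2}\big)_+\ge\mathbb E\big(1-e^{-L}\big)_+ .$$
By (3) and (4.2), $c\varepsilon\le\|L\|_2$. By BDG and Lemma 4.1, $\|L\|_4\le C\varepsilon$. Since $L$ is centered, Hölder's inequality gives
$$\mathbb EL_+=\tfrac12\|L\|_1\ge\tfrac12\|L\|_2^3/\|L\|_4^2\ge c\varepsilon .$$
The Paley–Zygmund inequality now yields $\mathbb P(L\ge c\varepsilon)\ge c$. So the distance is at least $c(1-e^{-c\varepsilon})\ge c\min\{1,\varepsilon\}$, with smaller constants $c$.

For $T>N^2$ the upper bound is trivial. The lower bound follows from the case $T=N^2$, because the distance is nondecreasing in $T$. $\square$

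*Remark.* By Proposition 2.4, Theorem 4.4 applies to every objective satisfying (A1)–(A3) of [11] once $\alpha$ is large. With $k=1$, part (2) and Pinsker's inequality give a weak error of order $N^{-1}$ for all bounded Borel test functions, uniformly for $t\le N^A$.

## 4.4 Comparison with the Earlier Estimates

| | [11, Theorems 4.3–4.5] | Theorems 4.2 and 4.4 |
|---|---|---|
| Objective of quadratic growth | locally Lipschitz | Borel |
| Initial moments | $q\ge2p$ | any $q>0$, with $N\ge p/q$ |
| $L^p$ error of all $N$ particles | $N^{-\min\{1/2,(q-p)/(2p^2)\}}$ | $N^{-1/2}$ |
| $L^p$ error of $k$ particles | as above | $\sqrt k/N$, optimal under (S) |
| Relative entropy | not treated | $k^2/N^2$, optimal under (S) |
| Dependence on the horizon | exponential | under (S), exact order in (1.3) |

Under the hypotheses of [11] we have $q\ge\max\{p,2\}$. Theorem 4.2, applied with the exponent $\max\{p,2\}$, then holds for every $N\ge1$, and so it contains (1.1). For $p=2$ and $q=4$, the rate $N^{-1/4}$ becomes $N^{-1/2}$ for the whole swarm and $N^{-1}$ for a single particle.

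## 4.5 Towards Global Convergence

The convergence guarantees of [11, Section 4.6] need a number of particles that is exponential in the horizon. Any positive power of the horizon is in fact enough.

**Corollary 4.5.** *Assume (G), (S) and (M) with $q=2$, and let $A\ge1$. There are $C,N_0$ such that for $N\ge N_0$, $T\in\mathbb T\cap[0,N^A]$ and $\varepsilon>0$,*
$$\mathbb P\Big(\Big|\frac1N\sum_iX^i_T-\mu_\infty\Big|^2\ge2\,|\mathbb E\bar X^1_T-\mu_\infty|^2+\varepsilon\Big)\le\frac C{\varepsilon N}.$$
*Moreover, $\mathbb E\bar X^1_T\to\mu_\infty$ as $T\to\infty$.*

*Proof.* We have $\frac1N\sum_iX^i_T-\mathbb E\bar X^1_T=F_T+\frac1N\sum_i(Y^i_T-\mathbb EY^i_T)$. By Proposition 3.3 and independence, its second moment is at most $C/N$. Apply Markov's inequality. Finally, $\mathbb E\bar X^1_T=a_T\mathbb EX^1_0+\bar m_T\to\mu_\infty$. $\square$

# 5 Conclusion

For δ-CBO, CF and CH, the distance of $k$ particles from independent mean-field particles is of order at most $\sqrt k/N$. This needs no regularity of the objective and only an arbitrarily small initial moment. When the mean-field dynamics converges to a stable equilibrium, the rate is optimal, and $N^2/k^2$ is the exact time scale on which the $k$ trajectories remain close to their limit in total variation.

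The results have three limitations. We have not tracked the dependence of the constants on $\alpha$ and $d$. Parts (1)–(3) of Theorem 4.4 are proved on polynomial horizons only, and we make no claim about them for all times. The innovation coupling uses additive noise, so the argument does not apply as it stands to classical CBO.

# A Supporting Material

## A.1 Proof of Proposition 2.4

For all large $t$ we have $\mathbb P(|a_tX^1_0|\le1)\ge1/2$ and $v(t,0)\ge\sigma^2/2$. Then
$$\mathbb P(|Y^1_t+m|\le1)\ge e^{-C_1(1+|m|^2)},\qquad C_1=C_1(d,\sigma).$$
Lemma 2.2, applied to the unit ball, gives $b_-|\mathcal T_t(m)|^2\le3b_++C_1(1+|m|^2)/\alpha$. So for $\alpha\ge4C_1/b_-$ and large $t$,
$$|\mathcal T_t(m)|\le\tfrac12|m|+R,$$
with $R$ independent of $\alpha$ and $\bar\rho_0$. The same bound holds for $\mathcal T$. By (2.4), $\limsup_t|\bar m_t|\le2R$. Also, $\mathcal T$ maps the closed ball $S_0=\{|m|\le3R\}$ into itself.

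Let $x^*$ be the minimizer, and write $\eta_m=\eta_{\mathcal N(m,\sigma^2I_d)}$. Lemma 2.2, applied to small balls about $x^*$, shows that
$$\sup_{m\in S_0}\int(f-f(x^*))\,d\eta_m\to0\qquad\text{as }\alpha\to\infty.$$
By continuity, uniqueness of the minimizer and (G), for each $\varepsilon>0$ there is $C_\varepsilon$ with $|x-x^*|^2\le\varepsilon+C_\varepsilon(f(x)-f(x^*))$. Hence ${\rm Cov}(\eta_m)\to0$ uniformly on $S_0$.

For large $\alpha$ we thus have $|\nabla\mathcal T|\le1/2$ on $S_0$, and $\mathcal T$ has a fixed point $\mu_\infty\in S_0$. By Lemma 2.3,
$$|\bar g_t-\mu_\infty|\le\tfrac12|\bar m_t-\mu_\infty|+o(1)\qquad\text{as }t\to\infty.$$
Together with (2.4), this gives $\bar m_t\to\mu_\infty$. $\square$

## A.2 Proof of Lemma 3.1(3)

Fix an integer $j>p/q$ and let $N>j$. Let $\mathcal J$ index the $j$ largest of the numbers $|X^i_0|$, and let $M$ be the $j$th largest. A union bound gives $\mathbb P(M>x)\le(CNx^{-q})^j$, so $\|M\|_p\le CN^{1/q}$. Put
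$$V_t=1+M+\max_i|Y^i_t-a_tX^i_0|,\qquad u_t=1+\sup_{s\in\mathbb T,\,s\le t}|m_s|,\qquad x^i_t=a_t|X^i_0| .$$
Then $\|V_t\|_p\le CN^{1+1/q}$. With the weights $\pi_i=\omega(X^i_t)/\sum_l\omega(X^l_t)$,
$$|g_t-m_t|=\Big|\sum_i\pi_iY^i_t\Big|\le V_t+\sum_{i\in\mathcal J}\pi_ix^i_t .$$

Choose $l\notin\mathcal J$, so that $|X^l_t|\le u_t+V_t$. Let $L\ge2$ be a large constant. If $x^i_t\ge L(u_t+V_t)$, then $|X^i_t|\ge x^i_t/2$ and $|X^l_t|\le x^i_t/L$. By (G), for $L$ large enough,
$$\pi_i\le\omega(X^i_t)/\omega(X^l_t)\le Ce^{-c(x^i_t)^2},$$
so $\pi_ix^i_t\le C$. Otherwise $x^i_t\le2LV_t$ or $x^i_t\le2Lu_t$. Altogether,
$$|g_t-m_t|\le CV_t+u_t\sum_{i\in\mathcal J}\theta^i_t,\qquad\theta^i_t=\frac{x^i_t}{u_t}\,\mathbf 1_{\{x^i_t/u_t\le2L\}} .$$
The function $e^tx^i_t/u_t$ is nonincreasing on $\mathbb T$. Hence $\int_0^\infty\theta^i_{\underline s}\,ds\le C$, with a deterministic constant. Now (2.4) and Grönwall's lemma give
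$$u_t\le Ce^{Cj}\Big(1+\int_0^tV_{\underline s}\,ds\Big).$$
Taking $L^p$ norms completes the proof. $\square$
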